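\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{\bf Solving polynomial variational problems on Sobolev spaces with relaxations of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that the moment-sums of squares hierarchy minimizes every polynomial integral functional which is bounded on the unit ball of a periodic Sobolev space, at a relaxation order that does not depend on the discretization. On any Galerkin space the error at order $r$ is $O(r^{-1/2})$, with a constant independent of the space. No compactness is assumed: critical exponents and quasilinear terms are allowed, and the infimum need not be attained. For an open and dense set of functionals, a single order is exact on all sufficiently fine Galerkin spaces and returns the global minimizer. A uniform estimate also holds under nonlinear partial differential equation constraints. Beyond the critical exponent, every fixed order can fail.
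\end{abstract}

\section{Introduction}

The {\em moment-SOS hierarchy} \cite{l01,hkl20} replaces a {\em polynomial optimization problem} (POP) with semidefinite relaxations of increasing order $r$, built from sums of squares (SOS). In a fixed finite dimension its behavior is well understood. It converges by Putinar's Positivstellensatz \cite{p93}. On the sphere and the ball the error is $O(r^{-2})$ \cite{ff21,s22}, and the rate $O(r^{-4})$ was recently announced in \cite{b26}. Convergence is generically finite \cite{n14}, see \cite{q26} for quantitative bounds. In these results the required order is allowed to depend on the number of variables. For general polynomials this cannot be avoided: at a fixed order, the relaxation can be arbitrarily far from the maximum of a quartic form \cite{hnw19,ht26}.

In the calculus of variations the number of variables is infinite. Occupation measure relaxations avoid this difficulty, but they can have a gap \cite{ft22}. An alternative is to use moments of measures on a function space \cite{hikv23,chms24}, or to discretize first and then relax \cite{ff23}. Henrion and Rudi \cite{hr24} set up such a hierarchy on the unit ball of the Sobolev space $H^m(T^n)$. It has two parameters, the order $r$ and the harmonic degree $\rho$. For polynomials in the derivatives of order at most $m-n/2-1$, they obtain convergence as $r,\rho\to\infty$. Their error bound on the moments is of order $(2\rho+1)^n/r^2$, which is informative when $r\gg\rho^{n/2}$. They leave calculus of variations and optimal control of partial differential equations (PDEs) for future work. In these problems the energy typically contains derivatives of order $m$, or critical powers. It is then not weakly continuous, minimizing sequences can oscillate or concentrate \cite{l85}, and no finite set of Fourier coefficients approximates the energy uniformly on the ball.

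The aim of this paper is to show that, nevertheless, {\em the order does not have to grow with the discretization}. We consider any polynomial integral functional with smooth coefficients, and we assume only that it is bounded on the ball. We prove the following.
\begin{itemize}
\item On every finite-dimensional subspace, the error at order $r$ is at most $C/\sqrt r$. The constant does not depend on the subspace, and the exponent does not depend on $m$, $n$ or the degree (Theorem \ref{thm:rate}).
\item A uniform estimate holds under any polynomial PDE constraint which is bounded from $H^m$ to $H^{-m}$ (Theorem \ref{thm:pde}).
\item For an open and dense set of functionals, one fixed order is {\em exact} on all sufficiently fine subspaces (Theorems \ref{thm:exact} and \ref{thm:generic}). The non-convex discretized problem is then solved by one semidefinite program of size polynomial in the number of modes.
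\end{itemize}
Boundedness cannot be weakened to boundedness from below. We exhibit a non-negative integrand to which Theorem \ref{thm:rate} applies up to and including the critical dimension, and for which every fixed order diverges to $-\infty$ in all higher dimensions. To our knowledge, neither a uniform rate for this class of functionals nor generic exactness at a uniform order was known.

The proofs have two ingredients. The first is a dyadic decomposition in the style of Bony's paraproducts \cite{b81}. It shows that every bounded integral functional is a superposition of products of linear forms, two of which are square integrable while the others are uniformly bounded. The second is a dimension-free analysis of the hierarchy for such superpositions. The closest earlier result is \cite[Theorem 2.3]{bbh12}, which treats sums of fourth powers of linear forms in $N$ variables at order $O(\varepsilon^{-2}\log N)$. Related algorithms based on covering nets are given in \cite{bh15}. We remove the factor $\log N$, which is essential in infinite dimension. The idea of concentrating pseudo-moments around their mean before rounding comes from \cite{brs11,bks17}; see also \cite{jwx26} for recent work on the sphere. We obtain concentration by penalizing the variance and comparing consecutive orders.

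The paper is organized as follows. Section \ref{sec:problem} states the problem and Section \ref{sec:dyadic} gives the dyadic representation. Section \ref{sec:approx} contains the dimension-free estimates, which are applied to Sobolev POPs in Section \ref{sec:solving}. Exactness and recovery of the minimizer are treated in Section \ref{sec:recover}. Section \ref{sec:conclu} lists what remains open.

\section{Sobolev variational problem}\label{sec:problem}

Let $n,m,\nu$ be positive integers. Let $H:=H^m(T^n;\R^\nu)$ be the real Sobolev space on the unit torus, with norm
\[
\|f\|^2:=\sum_{a\in\Z^n}w_a|c_a|^2,\qquad w_a:=(1+|a|^2)^m,
\]
where the $c_a$ are the Fourier coefficients of $f=(f^1,\dots,f^\nu)$. Its scalar product is $\scal{\cdot}{\cdot}$ and its closed unit ball is $B$. Other radii are obtained by scaling. The orthogonal projection onto a closed subspace $W$ is denoted by $\Pi_W$.

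An {\it integral functional} is a map defined on smooth functions by
\[
p(f)=\int_{T^n}P\big(x,f(x),Df(x),D^2f(x),\dots\big)\,dx,
\]
where $P$ is a polynomial in finitely many derivatives of $f$, of any order, with coefficients in $C^\infty(T^n)$. It is {\it bounded} if $|p|$ is bounded on the smooth elements of $B$. Its homogeneous parts are then bounded as well, and by polarization $p$ extends to a continuous polynomial on $H$.

\begin{example}\label{ex:noncompact}
Let $m=1$. The following functionals are bounded but not weakly continuous: the critical powers $\int f^6$ for $n=3$ and $\int f^4$ for $n=4$, the quasilinear energy $\int f^2(f')^2$ for $n=1$, and the functional $\int f^1\det(Df^2,Df^3)$ for $n=2$, $\nu=3$. The last one is bounded only because of a cancellation between its two monomials \cite{w69}.
\end{example}

Let $\PP$ be the algebra generated by
\begin{itemize}
\item[(a)] the bounded integral functionals;
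\item[(b)] the functionals $\int_{T^n}\prod_{i=1}^dD^{\alpha_i}f^{\kappa_i}\,d\sigma$, where $\sigma$ is a finite signed measure and $|\alpha_i|<m-n/2$ for all $i$;
\item[(c)] the continuous polynomials of degree at most two on $H$.
\end{itemize}
For real-valued functions, the harmonic, algebraic and kernel objectives of \cite{hr24}, under the regularity assumed there, are already generated by (b) and (c). Given $p\in\PP$, we consider the {\bf Sobolev POP}
\[
p^*:=\inf_{f\in B}p(f).
\]

A {\it Galerkin space} is any finite-dimensional subspace $V\subset H$. Examples are finite element spaces, possibly with Dirichlet conditions on a subdomain, and the space $V_\rho$ of trigonometric polynomials with frequencies $\max_i|a_i|\le\rho$. We let
\[
p_V:=\min_{f\in B\cap V}p(f).
\]
By continuity, $p_{V_\rho}$ decreases to $p^*$. Define the truncated quadratic module
\[
Q_r(V):=\{s_0+s_1(1-\|f\|^2):\ s_0,s_1\text{ SOS on }V,\ \deg s_0\le 2r,\ \deg s_1\le 2r-2\}.
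\]
Let $\LL_r(V)$ be the set of linear functionals $\ell$ on polynomials of degree at most $2r$ on $V$ which are non-negative on $Q_r(V)$ and satisfy $\ell(1)=1$. We apply $\ell$ to vector-valued polynomials coordinatewise. It is classical that $Q_r(V)$ is closed, that $\LL_r(V)$ is compact, and that for $\deg p\le2r$
\begin{equation}\label{dual}
p_{r,V}:=\min_{\ell\in\LL_r(V)}\ell(p)=\max\{v\in\R:\ p-v\in Q_r(V)\}\le p_V,
\end{equation}
see \cite[Chapters 4 and 10]{m08}. This is a semidefinite program with matrices of size at most $\binom{\dim V+r}{r}$. For $V=V_\rho$ it is the outer hierarchy of \cite{hr24}, written for real-valued functions.

Throughout, $C$ and $k$ denote a positive constant and a positive integer, which may be enlarged from one line to the next. {\em They never depend on $V$ or on $r$.}

\section{Dyadic embedding}\label{sec:dyadic}

Let $(\Omega,d\omega)$ be a $\sigma$-finite measure space. A measurable map $u:\Omega\to H$ is a {\it Bessel family} with constant $K$ if
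\[
\int_\Omega\scal{u(\omega)}{f}^2d\omega\le K\|f\|^2\quad\text{for all }f\in H.
\]
A {\it Bessel form} of degree $d\ge2$ and constant $K$ is a polynomial
\begin{equation}\label{bessel}
q(f)=\int_\Omega\prod_{i=1}^d\scal{u_i(\omega)}{f}\,d\omega,
\end{equation}
where $u_1,u_2$ are Bessel families with constant $K$, and $u_3,\dots,u_d$ are measurable with values in $B$. By the Cauchy-Schwarz inequality, the associated multilinear form has norm at most $K$. Expansion in an orthonormal basis shows that every continuous quadratic form is a Bessel form.

A {\it Bessel polynomial} is the sum of a continuous affine function and finitely many Bessel forms. It has {\it size} at most $K$ if $K$ bounds the number of these forms, their degrees, their constants, and the absolute value of the affine part on $B$. Its derivatives are then bounded on $B$ in terms of $K$.

To show that bounded integral functionals are of this type, we first translate boundedness into inequalities on the orders of differentiation. For a tuple of multi-indices $\alpha=(\alpha_2,\dots,\alpha_d)$ and $2\le s\le d$, let
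\[
E_s(\alpha):=\sum_{i=2}^s|\alpha_i|+s\Big(\frac n2-m\Big)-n .
\]

\begin{proposition}\label{prop:exponents}
Consider the multilinear form on smooth scalar functions
\begin{equation}\label{normal}
T(f_1,\dots,f_d)=\sum_\alpha\int_{T^n}b_\alpha\,f_1\prod_{i=2}^dD^{\alpha_i}f_i\,dx,
\end{equation}
where the sum is over finitely many distinct $\alpha$, and each $b_\alpha$ is smooth and not identically zero. Assume that $|T(f_1,\dots,f_d)|\le C\prod_i\|f_i\|$. Then, for each $\alpha$ in the sum, the numbers $E_2(\alpha),\dots,E_d(\alpha)$ are non-positive and at most one of them is zero.
\end{proposition}

\begin{proof}
Fix $s$. Let $\beta$ maximize $E_s$ among the tuples in the sum, and choose $x_0$ with $b_\beta(x_0)\neq0$. Choose $\chi_1,\dots,\chi_s\in C_c^\infty(\R^n)$ such that $\int\chi_1=1$ and, for $2\le i\le s$, $\chi_i(y)=y^{\beta_i}/\beta_i!$ near the support of $\chi_1$. The functions $f_i^\lambda(x):=\lambda^{n/2-m}\chi_i(\lambda(x-x_0))$ stay bounded in $H^m$ as $\lambda\to\infty$.

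Fix smooth $f_{s+1},\dots,f_d$. After the change of variables $x=x_0+y/\lambda$, the term of index $\alpha$ in $T(f_1^\lambda,\dots,f_s^\lambda,f_{s+1},\dots,f_d)$ equals
\[
\lambda^{E_s(\alpha)}\Big(b_\alpha(x_0)\prod_{i>s}D^{\alpha_i}f_i(x_0)\int_{\R^n}\chi_1\prod_{i=2}^sD^{\alpha_i}\chi_i\,dy+o(1)\Big).
\]
The integral vanishes unless $\alpha_i\le\beta_i$ componentwise for $2\le i\le s$. If moreover $E_s(\alpha)=E_s(\beta)$, this forces $\alpha_i=\beta_i$ for these $i$, and the integral is $1$. Hence
\begin{multline}\label{blowup}
\lim_{\lambda\to\infty}\lambda^{-E_s(\beta)}\,T(f_1^\lambda,\dots,f_s^\lambda,f_{s+1},\dots,f_d)\\
=\sum_{\alpha:\ \alpha_i=\beta_i\text{ for }i\le s}b_\alpha(x_0)\prod_{i>s}D^{\alpha_i}f_i(x_0).
\end{multline}
If $f_i=(x-x_0)^{\beta_i}/\beta_i!$ near $x_0$ for all $i>s$, the right-hand side is $b_\beta(x_0)\ne0$. Since $T$ is bounded, $E_s(\beta)\le0$. This proves the first claim.

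Now let $\beta$ be any tuple in the sum with $E_s(\beta)=0$. It maximizes $E_s$, so \eqref{blowup} applies. Fix $i>s$, leave $f_i$ free, and choose the other functions as above. We find that $f_i\mapsto\Theta(D)f_i(x_0)$ is bounded on $H^m$, where $\Theta$ is a polynomial whose coefficient of index $\beta_i$ is $b_\beta(x_0)$. Thus $\sum_a|\Theta(2\pi\mathbf{i}a)|^2/w_a<\infty$. For large $a$ in some open cone, $|\Theta(2\pi\mathbf{i}a)|$ is at least a positive multiple of $|a|^{\deg\Theta}$. Therefore $|\beta_i|\le\deg\Theta<m-n/2$. This means that $E_i(\beta)<E_{i-1}(\beta)$ for every $i>s$, so none of the later exponents is zero.
\end{proof}

\begin{proposition}\label{prop:embedding}
Every bounded integral functional is a Bessel polynomial. Every $p\in\PP$ can be written as $p=F(q_1,\dots,q_l)$, where $F$ is a real polynomial and $q_1,\dots,q_l$ are Bessel polynomials.
\end{proposition}

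\begin{proof}
The generators (c) are Bessel polynomials. So are the generators (b): take $\Omega=T^n$ with the measure $|\sigma|$, and note that the linear forms $f\mapsto D^{\alpha_i}f^{\kappa_i}(x)$ are bounded uniformly in $x$. It remains to treat a bounded integral functional $p$ which is homogeneous of degree $d\ge2$. Let $T$ be its symmetric multilinear form.

Let $\Delta_0$ be the projection onto the frequencies $|a|<2$, and for $j\ge1$ let $\Delta_j$ be the projection onto $2^j\le|a|<2^{j+1}$. Parseval's identity and the Cauchy-Schwarz inequality give
\begin{equation}\label{bernstein}
\|D^\gamma\Delta_jf\|_{L^2}\le C\,2^{(|\gamma|-m)j}\|\Delta_jf\|,\qquad
\|D^\gamma\Delta_jf\|_{L^\infty}\le C\,2^{(|\gamma|-m+n/2)j}\|f\|.
\end{equation}
Let $J:=\{j\in\N^d: j_1\ge\dots\ge j_d\ge0\}$. By symmetry, for any trigonometric polynomial $f$,
\[
p(f)=\sum_{j\in J}\mu_j\,T(\Delta_{j_1}f,\dots,\Delta_{j_d}f),\qquad1\le\mu_j\le d!.
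\]
Split $T$ according to the components $\kappa_1,\dots,\kappa_d$ of its arguments, and integrate by parts to remove all derivatives from the first argument. Each piece is a bounded form \eqref{normal}. So $p(f)$ is a finite sum of expressions
\begin{equation}\label{piece}
\sum_{j\in J}\mu_j\int_{T^n}b_\alpha\,\Delta_{j_1}f^{\kappa_1}\prod_{i=2}^dD^{\alpha_i}\Delta_{j_i}f^{\kappa_i}\,dx,
\end{equation}
where $\alpha$ satisfies the conclusion of Proposition \ref{prop:exponents}.

Write $E_s:=E_s(\alpha)$ for $s\ge2$, and set $E_1:=-m$ and $j_{d+1}:=0$. Define
\[
\theta_j:=2^{-mj_1}\,2^{(|\alpha_2|-m)j_2}\prod_{i=3}^d2^{(|\alpha_i|-m+n/2)j_i}=\prod_{s=1}^d2^{E_s(j_s-j_{s+1})}.
\]
The $E_s$ belong to $\frac12\Z$. All of them are at most $-1/2$, except possibly one, $E_{s_0}=0$, and then $s_0\ge2$. When $j_1$ or $j_2$ is prescribed, the gap $j_{s_0}-j_{s_0+1}$ is determined by the other gaps. Summing geometric series over those gaps, we get
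\begin{equation}\label{schur}
\sum_{j\in J:\ j_i=j'}\theta_j\le(1-2^{-1/2})^{-d}\qquad\text{for } i\in\{1,2\}\text{ and } j'\in\N.
\end{equation}

Let $\Omega:=J\times T^n$ with the measure $\theta_j\,dx$. Define $u_i=u_i(j,x)$ by
\begin{align*}
\scal{u_1}{f}&:=C^{d-2}\mu_j\,b_\alpha(x)\,2^{mj_1}\Delta_{j_1}f^{\kappa_1}(x),\\
\scal{u_2}{f}&:=2^{(m-|\alpha_2|)j_2}D^{\alpha_2}\Delta_{j_2}f^{\kappa_2}(x),\\
\scal{u_i}{f}&:=C^{-1}2^{(m-|\alpha_i|-n/2)j_i}D^{\alpha_i}\Delta_{j_i}f^{\kappa_i}(x),\qquad i\ge3,
\end{align*}
with $C$ as in \eqref{bernstein}. Then \eqref{piece} equals \eqref{bessel}, and $\|u_i\|\le1$ for $i\ge3$. For $i=1,2$, estimates \eqref{bernstein} and \eqref{schur} give
\[
\int_\Omega\scal{u_i}{f}^2d\omega\le C\sum_{j\in J}\theta_j\|\Delta_{j_i}f\|^2\le C\|f\|^2.
\]
The resulting representation of $p$ extends to $H$ by continuity.
\end{proof}

\section{Dimension-free semidefinite approximations}\label{sec:approx}

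In this section $H$ can be any separable real Hilbert space.

\subsection{Certificates}

For polynomials $a,b$ on $V$, write $a\preceq_rb$ if $b-a\in Q_r(V)$. Write $|a|\preceq_rb$ if both $a\preceq_rb$ and $-a\preceq_rb$; this implies $b\in Q_r(V)$. Since there is a single constraint, $Q_r(V)\,Q_{r'}(V)\subset Q_{r+r'}(V)$. The identity $2(bb'-aa')=(b-a)(b'+a')+(b+a)(b'-a')$ then gives the product rule
\begin{equation}\label{product}
|a|\preceq_rb,\quad|a'|\preceq_{r'}b'\quad\Longrightarrow\quad|aa'|\preceq_{r+r'}bb'.
\end{equation}
We also have $|2ab|\preceq_r\eta a^2+b^2/\eta$ when $\eta>0$ and $a,b$ have degree at most $r$. Since $Q_r(V)$ is a closed convex cone, these relations can be integrated with respect to a parameter whenever the coefficients are integrable. This is always so below, because $\|\Pi_Vu\|^2$ is integrable for every Bessel family $u$.

Given a center $g\in B\cap V$, we use the notation
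\[
h:=f-g,\qquad t:=\|f-g\|^2 .
\]
Non-negative quadratic polynomials are SOS. Together with the identities
\begin{align*}
2-2\scal uf&=\|f-u\|^2+(1-\|f\|^2)+(1-\|u\|^2),\\
4-t&=\|f+g\|^2+2(1-\|f\|^2)+2(1-\|g\|^2),
\end{align*}
this shows that for all $u\in B$
\begin{equation}\label{linear}
|\scal uf|\preceq_11,\qquad|\scal uh|\preceq_12,\qquad\scal uh^2\preceq_1t\preceq_14 .
\end{equation}
The Taylor remainder of a polynomial $q$ at $g$ is
\[
R_gq(f):=q(f)-q(g)-\scal{\nabla q(g)}h-\tfrac12\scal{\nabla^2q(g)h}h .
\]

\begin{proposition}\label{prop:cert}
Let $q$ be a Bessel polynomial. There are $C$ and $k$, depending only on its size, such that for all $V$ and all $g\in B\cap V$:
\begin{itemize}
\item[(i)] $|q|\preceq_kC$;
\item[(ii)] if $A$ is a polynomial with $|\scal uh|\preceq_rA$ for all $u\in B$, then $|R_gq|\preceq_{r+k}CA$;
\item[(iii)] $|R_gq|\preceq_kC(\eta t+t^2/\eta)$ for all $\eta\in(0,1]$.
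\end{itemize}
Statements (i) and (iii) also hold for $q=F(q_1,\dots,q_l)$, with constants depending on the polynomial $F$ and on the sizes of the Bessel polynomials $q_i$.
\end{proposition}

\begin{proof}
For the first part it is enough to treat a Bessel form \eqref{bessel}. By \eqref{product} and \eqref{linear},
\[
\Big|\prod_i\scal{u_i}f\Big|\preceq_k\tfrac12\big(\scal{u_1}f^2+\scal{u_2}f^2\big),
\]
and integration gives (i). Expanding $f=g+h$, we get
\begin{equation}\label{remainder}
R_gq=\sum_{S\subset\{1,\dots,d\},\ \#S\ge3}\ \int_\Omega z_1\cdots z_d\,d\omega,\qquad
z_i:=\begin{cases}\scal{u_i}h&\text{if }i\in S,\\ \scal{u_i}g&\text{if }i\notin S.\end{cases}
\end{equation}
Fix $S$, and fix $j\in S$ with $j\ge3$. For $i=1,2$ we have $\int z_i^2\preceq_1Kt\preceq_14K$ if $i\in S$, and $\int z_i^2\le K$ otherwise.

For (ii), multiply the relations $|2z_1z_2|\preceq_1z_1^2+z_2^2$, $|z_j|\preceq_rA$, and $|z_i|\preceq_12$ for the remaining $i$. Then integrate, and use $A\in Q_r(V)$.

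For (iii), let $Y:=z_1$ if $1\in S$, and $Y:=z_1z_j$ otherwise. In both cases $\int Y^2\preceq_kKt$. Let $Z$ be the product of the other factors. It contains $z_2$, and at least two of its factors have their index in $S$. By \eqref{linear}, $Z^2\preceq_kCz_2^2t$ if $2\in S$, and $Z^2\preceq_kCz_2^2t^2$ otherwise. In both cases $\int Z^2\preceq_kCt^2$. It remains to integrate $|2YZ|\preceq_k\eta Y^2+Z^2/\eta$.

Finally, we check that the conjunction of (i) and (iii) is preserved by sums and products. Only (iii) for products needs an argument. Write the Taylor expansions of two such polynomials as $q=a_0+a_1+a_2+R_gq$ and $\tilde q=b_0+b_1+b_2+R_g\tilde q$. Then
\[
R_g(q\tilde q)=a_1b_2+a_2b_1+a_2b_2+\tilde q\,R_gq+(a_0+a_1+a_2)R_g\tilde q .
\]
We have $a_1^2\preceq_1Ct$ and $|a_2|\preceq_1Ct$, and likewise for $b_1,b_2$. Hence $|2a_1b_2|\preceq_2\eta a_1^2+b_2^2/\eta\preceq_2C(\eta t+t^2/\eta)$, and the same holds for $a_2b_1$. The last three terms are bounded by \eqref{product}.
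\end{proof}

\subsection{Concentration}

Let $\Phi$ be a polynomial map from $V$ to a Euclidean space. We say that $\ell\in\LL_{r+k}(V)$ is {\it $\eta$-concentrated along $\Phi$ at order $r$} if there is a polynomial $A$ such that
\begin{equation}\label{conc}
\ell(A)\le\eta\qquad\text{and}\qquad|\scal u{\Phi-\ell(\Phi)}|\preceq_rA\quad\text{whenever }\|u\|\le1 .
\end{equation}
The same $A$ must serve for all directions $u$. The total variance $\ell(\|\Phi-\ell(\Phi)\|^2)$ need not be small, which leaves room for mass at arbitrarily high frequencies. The next result reduces the analysis of the hierarchy to concentrated functionals.

\begin{proposition}\label{prop:conc}
Let $M\ge1$, $k\ge1$ and $v\le M$. Let $p$ and $\Phi$ be polynomial on $V$, with $|p|\preceq_kM$ and $\|\Phi\|^2\preceq_kM$. Assume that
\[
v\le\ell(p)+M\eta
\]
whenever $r\ge k$, $\eta>0$, and $\ell\in\LL_{r+k}(V)$ is $\eta$-concentrated along $\Phi$ at order $r$. Then
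\[
p_{r,V}\ge v-7M^2\sqrt{k/r}\qquad\text{for all }r\ge k .
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1]$. For $j\ge1$ let
\[
v_j:=\min_{\ell\in\LL_{jk}(V)}\ \min_z\ \ell\big(p+\varepsilon\|\Phi-z\|^2\big).
\]
The inner minimum is attained at $z=\ell(\Phi)$, and the outer one is attained by compactness. The sequence $v_j$ is non-decreasing, and $v_j\ge-M$. The choice $z=0$ gives $v_j\le p_{jk,V}+\varepsilon M$.

Let $\ell$ and $z=\ell(\Phi)$ attain $v_{j+1}$, and put
\[
G:=\varepsilon^{-1}\big(p+\varepsilon\|\Phi-z\|^2-v_j\big),\qquad\text{so that}\qquad\ell(G)=\frac{v_{j+1}-v_j}{\varepsilon}.
\]
By \eqref{dual} and the definition of $v_j$, the polynomial $p+\varepsilon\|\Phi-z'\|^2-v_j$ belongs to $Q_{jk}(V)$ for {\em every} $z'$. Taking $z'=z\pm\eta u$ with $\|u\|\le1$ and $\eta>0$, we obtain
\[
|\scal u{\Phi-z}|\preceq_{jk}A:=\frac{G+\eta^2}{2\eta}.
\]
If $\eta^2>\ell(G)$, then $\ell(A)\le\eta$, and the hypothesis gives $v\le\ell(p)+M\eta\le v_{j+1}+M\eta$. Therefore the non-increasing sequence $\delta_j:=v-v_j\le2M$ satisfies
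\[
\delta_{j+1}\le M\sqrt{(\delta_j-\delta_{j+1})/\varepsilon}.
\]

Let $I\ge1$, and suppose that $\delta_{I+1}>0$. Put $a:=\varepsilon/M^2$. For $j\le I$ we have $\delta_j\ge\delta_{j+1}(1+a\delta_{j+1})$ and $a\delta_{j+1}\le2$, so
\[
\frac1{\delta_{j+1}}-\frac1{\delta_j}\ge\frac a{1+a\delta_{j+1}}\ge\frac a3 .
\]
Summing gives $\delta_{I+1}\le3M^2/(\varepsilon I)$, which also holds if $\delta_{I+1}\le0$. With $\varepsilon=I^{-1/2}$ we get
\[
v-p_{(I+1)k,V}\le\delta_{I+1}+\varepsilon M\le4M^2/\sqrt I .
\]
If $r\ge2k$, take $I=\lfloor r/k\rfloor-1\ge r/(3k)$. If $k\le r<2k$, use $v-p_{r,V}\le2M$.
\end{proof}

\subsection{Rounding}

On Bessel polynomials, a concentrated functional is close to a true probability measure.

\begin{proposition}\label{prop:round}
For each $K$ there are $C$ and $k$ with the following property. If $\ell\in\LL_{r+k}(V)$ is $\eta$-concentrated along the identity map of $V$ at order $r$, then there is a random vector $X$ with values in $B\cap V$ such that
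\[
|\E\,q(X)-\ell(q)|\le C\eta,\qquad\Var q(X)\le C\eta
\]
for all Bessel polynomials $q$ of size at most $K$.
\end{proposition}

\begin{proof}
Let $g:=\ell(f)\in V$. Let $\Sigma$ be the positive semidefinite operator on $V$ defined by $\scal{\Sigma u}u:=\ell(\scal uh^2)$, extended by zero on $V^\perp$. We have $\|g\|^2+\tr\Sigma=\ell(\|f\|^2)\le1$, so $g\in B$. Let $A$ be as in \eqref{conc}. Since $\scal uh=\scal{\Pi_Vu}h$, the relation $|\scal uh|\preceq_rA$ holds for all $u\in B$. By \eqref{product} and \eqref{linear}, $\scal uh^2\preceq_{r+1}2A$. Hence the operator norm of $\Sigma$ is at most $2\eta$.

Let $\Pi$ be the projection onto $V\cap g^\perp$. Diagonalize $\Sigma':=\Pi\Sigma\Pi=\sum_j\sigma_j^2\,e_j\otimes e_j$ in an orthonormal basis $(e_j)$ of this subspace. Then $\sigma_j^2\le2\eta$ and $\sum_j\sigma_j^2\le\tr\Sigma\le1$. With independent uniform signs $\zeta_j$, define
\begin{equation}\label{X}
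X:=g+\xi,\qquad\xi:=\sum_j\zeta_j\sigma_je_j .
\end{equation}
Since $\|X\|^2=\|g\|^2+\tr\Sigma'\le1$, the vector $X$ lies in $B\cap V$.

Both $h$ under $\ell$ and $\xi$ have mean zero, so
\[
\E\,q(X)-\ell(q)=\tfrac12\tr\big(\nabla^2q(g)(\Sigma'-\Sigma)\big)+\E\,R_gq(X)-\ell(R_gq).
\]
The operator $\Sigma'-\Sigma$ has rank at most $2$ and norm at most $2\eta$, so the first term is $O(\eta)$. The last term is $O(\eta)$ by Proposition \ref{prop:cert}(ii). For the middle term use \eqref{remainder} with $h=\xi$. Sets $S$ of odd cardinality contribute zero, because $\xi$ is symmetric. Any other $S$ has at least four elements, so it contains two distinct indices $i,j\ge3$. Each factor is a constant or a linear combination of the signs, so it satisfies
\begin{equation}\label{khintchine}
\E z^4\le3(\E z^2)^2 .
\end{equation}
The factors of index at least $3$ are bounded by $1$ in absolute value, and $\E z_i^2,\E z_j^2\le2\eta$. H\"older's inequality gives
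\[
\E|z_1\cdots z_d|\le\E|z_1z_2z_iz_j|\le3\eta\,(\E z_1^2+\E z_2^2),
\]
whose integral over $\Omega$ is at most $6K\eta$. This proves the first estimate.

Let $X^{(j)}\in B$ be obtained from $X$ by flipping $\zeta_j$. The Efron-Stein inequality \cite[Chapter 3]{blm13} states that $\Var q(X)\le\frac14\sum_j\E\,(q(X)-q(X^{(j)}))^2$. By Taylor's formula,
\begin{equation}\label{efron}
\Var q(X)\le C\sum_j\Big(\sigma_j^2\,\E\scal{\nabla q(X)}{e_j}^2+\sigma_j^4\Big).
\end{equation}
Since $\nabla q$ is bounded on $B$, the right-hand side is at most $C\eta$.
\end{proof}

\section{Solving Sobolev POPs}\label{sec:solving}

\subsection{Bounded Sobolev POP}

We can now prove the main estimate.

\begin{theorem}\label{thm:rate}
Let $p\in\PP$, for instance any bounded integral functional. There are $C$ and $r_0$ such that, for every Galerkin space $V$ and every $r\ge r_0$,
\[
0\le p_V-p_{r,V}\le\frac C{\sqrt r}.
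\]
In particular $p^*-C/\sqrt r\le\lim_{\rho\to\infty}p_{r,V_\rho}\le p^*$, and $p_{r,V_\rho}\to p^*$ when $r$ and $\rho$ tend to infinity at arbitrary relative speeds.
\end{theorem}

\begin{proof}
Write $p=F(q)$ with $q=(q_1,\dots,q_l)$, as in Proposition \ref{prop:embedding}. Let $\Phi(f):=(f,q(f))\in V\times\R^l$. By Proposition \ref{prop:cert}(i), $|p|\preceq_kC$ and $\|\Phi\|^2\preceq_kC$.

Let $\ell\in\LL_{r+k}(V)$ be $\eta$-concentrated along $\Phi$ at order $r$, with $A$ as in \eqref{conc}. The vector $y:=\ell(q)$ has norm at most $C$. We can write $F(q)-F(y)=\sum_i(q_i-y_i)F_i(q,y)$ for fixed polynomials $F_i$. Since $|q_i-y_i|\preceq_rA$ and $|F_i(q,y)|\preceq_kC$, the product rule gives
\[
|\ell(p)-F(y)|\le C\eta .
\]
Let $X$ be given by Proposition \ref{prop:round}. The bias $|\E\,q(X)-y|$ is at most $C\eta$, and it is also at most $C$. With the variance bound, this yields $\E|q(X)-y|^2\le C\eta$. Taylor's formula for $F$ at $y$ now gives $|\E\,p(X)-F(y)|\le C\eta$. Therefore
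\begin{equation}\label{transfer}
|\E\,p(X)-\ell(p)|\le C\eta .
\end{equation}
As $X\in B\cap V$, it follows that $p_V\le\ell(p)+C\eta$. So Proposition \ref{prop:conc} applies with $v=p_V$, and with $M$ and $k$ independent of $V$.

The limit in $\rho$ exists because certificates restrict to subspaces, so that $p_{r,V_\rho}$ is non-increasing in $\rho$. The last assertions follow from $p_{V_\rho}\to p^*$.
\end{proof}

\begin{remark}
The proof is valid in any separable Hilbert space, and the constants depend only on $F$ and on the sizes of the $q_i$. Take a matrix $U$ with rows $a_i$, and $p(f)=-\sum_i\scal{a_i}f^4$. After division by $\|U\|_{2\to2}^2\|U\|_{2\to\infty}^2$, this is a Bessel form with constant $1$. So the additive error $\varepsilon\|U\|_{2\to2}^2\|U\|_{2\to\infty}^2$ of \cite[Theorem 2.3]{bbh12} is reached at order $O(\varepsilon^{-2})$, whatever the dimension.
\end{remark}

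A classical device, see \cite{s05}, turns Theorem \ref{thm:rate} into a Positivstellensatz for constrained problems.

\begin{proposition}
Let $p,p_1,\dots,p_l\in\PP$ and $\varepsilon>0$. Assume that $p\ge\varepsilon$ at every point of $B$ where all $p_i\ge-\varepsilon$. Then there are a univariate polynomial $\sigma$ and an order $r$ such that $p-\sum_i\sigma(p_i)^2p_i\in Q_r(V)$ for every Galerkin space $V$.
\end{proposition}

\begin{proof}
Let $M\ge\varepsilon$ bound $|p|$ and all $|p_i|$ on $B$. Approximating a large multiple of $\max(-y,0)$, we find $\sigma$ such that $\sigma(y)^2y\le\varepsilon/(2l)$ on $[-M,M]$ and $\sigma(y)^2y\le-M-\varepsilon$ on $[-M,-\varepsilon]$. Then $p-\sum_i\sigma(p_i)^2p_i$ belongs to $\PP$ and is at least $\varepsilon/2$ on $B$. Apply Theorem \ref{thm:rate} and \eqref{dual}.
\end{proof}

\subsubsection{Example}

Let $n=4$ and $m=\nu=1$. Let $S:=\sup_{f\in B}\int f^4$, so that $S^{1/4}$ is the best constant of the non-compact embedding $H^1(T^4)\subset L^4(T^4)$. By Theorem \ref{thm:rate}, for every $\varepsilon\in(0,1]$ and every $\rho$ there is an identity
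\[
S+\varepsilon-\int_{T^4}f^4\,dx=s_0+s_1\,(1-\|f\|^2)\qquad\text{on }V_\rho,
\]
where $s_0,s_1$ are SOS in the Fourier coefficients, of degree $O(\varepsilon^{-2})$ uniformly in $\rho$. The same holds for the sharp constants of the other functionals of Example \ref{ex:noncompact}.

\subsection{PDE constrained Sobolev POP}

In optimal control, $f$ gathers the state and the control, and it must satisfy a system of PDEs $\mathcal N(x,f,Df,\dots)=0$. We assume that $\mathcal N$ is an $\R^\nu$-valued polynomial with smooth coefficients, and that
\[
\scal{N(f)}\varphi:=\int_{T^n}\mathcal N(x,f,Df,\dots)\cdot\varphi\,dx
\]
is bounded for smooth $f,\varphi\in B$. This defines a polynomial map $N:H\to H$, and $\|N(f)\|$ is the $H^{-m}$ norm of the residual. Given a closed subspace $W\subset H$ of test functions, let $N_W:=\Pi_WN$. The weak form of the PDE is $N_W(f)=0$. The usual moment constraints $\ell(a\scal N\varphi)=0$, for $\varphi\in W$ and polynomials $a$ of admissible degree, imply $\ell(\|N_W\|^2)=0$ as soon as $r\ge\deg N$.

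\begin{theorem}\label{thm:pde}
Let $p\in\PP$ and let $N$ be as above. There are $C$ and $r_0$, independent of $V$ and $W$, such that for all $r\ge r_0$, $\Lambda\ge1$ and $\ell\in\LL_r(V)$,
\begin{equation}\label{penalty}
\min_{f\in B\cap V}\big(p(f)+\Lambda\|N_W(f)\|^2\big)\le\ell(p)+4\Lambda\,\ell(\|N_W\|^2)+\frac{C\Lambda}{\sqrt r}.
\end{equation}
In particular, if $\ell(\|N_W\|^2)\le r^{-1/2}$, then some $f\in B\cap V$ satisfies
\[
p(f)\le\ell(p)+Cr^{-1/6},\qquad\|N_W(f)\|\le Cr^{-1/6}.
\]
\end{theorem}

\begin{proof}
{\it Structure of $N_W$.} Apply Proposition \ref{prop:embedding} on $H\times H$ to $(f,\varphi)\mapsto\scal{N(f)}\varphi$, and differentiate with respect to $\varphi$ at $\varphi=0$. Projections of Bessel families are Bessel families with the same constant. So $N_W$ is the sum of a bounded constant and finitely many weak integrals
\[
\int_\Omega u_0\prod_{i=1}^d\scal{u_i}f\,d\omega ,
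\]
where $u_0$ takes values in $W$, two of $u_0,\dots,u_d$ are Bessel families with constant $K$, and the others take values in $B$. The number of terms, their degrees and $K$ do not depend on $W$. After relabeling, $N_W=N_1+N_2$. Here $N_1$ collects the terms whose Bessel families are $u_1,u_2$, and $N_2$ collects the constant and the terms whose Bessel families are $u_0,u_1$.

We use two certificates. First, if $Z$ is a polynomial map with $|\scal uZ|\preceq_rA$ for all $u\in B$, then the argument of Proposition \ref{prop:cert}(ii) gives
\begin{equation}\label{first}
|\scal{N_1}Z|\preceq_{r+k}CA .
\end{equation}
Second, if $u$ is a Bessel family, then $Y\mapsto K\int Y^2-\|\int uY\|^2$ is a non-negative quadratic form on $L^2(\Omega)$. So, for polynomials $Y(\omega)$ on $V$ of degree at most $k$ with square integrable coefficients,
\begin{equation}\label{second}
\Big\|\int_\Omega uY\,d\omega\Big\|^2\preceq_kK\int_\Omega Y^2d\omega .
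\end{equation}
For $\varphi\in B$, the polynomial $\scal{N_1}\varphi$ is a Bessel polynomial of bounded size. Hence \eqref{first}, with $Z=N_1$ and $A=C$, gives $\|N_1\|^2\preceq_kC$. By \eqref{second}, also $\|N_2\|^2\preceq_kC$.

{\it Affine approximation.} Write $p=F(q)$ and let $\Phi:=(f,q,N_1)$, whose values on $V$ span a finite-dimensional space. Let $\ell\in\LL_{r+k}(V)$ be $\eta$-concentrated along $\Phi$ at order $r$. Let $A$, $g$ and $X$ be as in \eqref{conc} and \eqref{X}. Put $y:=\ell(N_1)$, and define the affine map
\[
\Psi(f):=y+N_2(g)+N_2'(g)(f-g).
\]
We claim that
\begin{equation}\label{affine}
\ell(\|N_W-\Psi\|^2)\le C\eta,\qquad\E\|N_W(X)-\Psi(X)\|^2\le C\eta .
\end{equation}

Consider first $N_2-N_2(g)-N_2'(g)h$. In the notation of \eqref{remainder}, it is a sum of terms $\int u_0z_1\cdots z_d$ with $\#S\ge2$. Each has an index $j\in S$ with $j\ge2$, for which $u_j\in B$ and $z_j^2\preceq_{r+1}2A$. By \eqref{second}, the squared norm of this term is $\preceq_{r+k}CA$. At $f=X$, by \eqref{second} and \eqref{khintchine}, its expected squared norm is at most
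\[
K\int_\Omega\E(z_1^2z_j^2)\,d\omega\le6K\eta\int_\Omega\E z_1^2\,d\omega\le C\eta .
\]

Consider next $N_1-y$. By \eqref{first}, $\ell(\|N_1-y\|^2)=\ell(\scal{N_1}{N_1-y})\le C\eta$. Proposition \ref{prop:round}, applied to $\scal{N_1}\varphi$ for all $\varphi\in B$, gives $\|\E N_1(X)-y\|\le C\eta$. This norm is also at most $C$. The Efron-Stein inequality, summed over coordinates, gives as in \eqref{efron}
\[
\E\|N_1(X)-\E N_1(X)\|^2\le C\sum_j\big(\sigma_j^2\,\E\|N_1'(X)e_j\|^2+\sigma_j^4\big).
\]
The right-hand side is at most $C\eta$, provided that the Hilbert-Schmidt norm of $N_1'(f)$ is bounded for $f\in B$. Now $N_1'(f)$ is a sum of operators $e\mapsto\int u_0Y_i\scal{u_i}e\,d\omega$, where $Y_i$ is the product of the $\scal{u_{i'}}f$ over $i'\ge1$, $i'\ne i$. For $i\ge3$, the Hilbert-Schmidt norm of this operator is at most $\int|Y_i|\le K$. For $i=1,2$, and an orthonormal basis $(\varphi_a)$ of $W$, its square is
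\[
\sum_a\Big\|\int_\Omega u_iY_i\scal{u_0}{\varphi_a}\,d\omega\Big\|^2\le K\int_\Omega Y_i^2\|u_0\|^2d\omega\le K^2 .
\]
This proves \eqref{affine}.

{\it Conclusion.} The quadratic polynomial $\|\Psi\|^2$ is a Bessel polynomial of bounded size, so $\E\|\Psi(X)\|^2\le\ell(\|\Psi\|^2)+C\eta$. The polynomial $2\|a\|^2+2\|b\|^2-\|a+b\|^2$ is SOS. Using this twice, with \eqref{affine}, we obtain
\[
\E\|N_W(X)\|^2\le4\,\ell(\|N_W\|^2)+C\eta .
\]
Together with \eqref{transfer}, this gives
\[
v:=\min_{B\cap V}\big(p/\Lambda+\|N_W\|^2\big)\le\ell\big(p/\Lambda+4\|N_W\|^2\big)+C\eta .
\]
Apply Proposition \ref{prop:conc} to the objective $p/\Lambda+4\|N_W\|^2$. The constants do not depend on $\Lambda\ge1$, and multiplication by $\Lambda$ yields \eqref{penalty}. For the last assertion take $\Lambda=r^{1/3}$, and use that $p(f)$ and $\ell(p)$ are bounded.
\end{proof}

\subsubsection{Example}

Let $m=1$ and $f=(v,z)$, where $v$ is a velocity field and $z$ is a distributed control. The stationary Navier-Stokes equations correspond to $\mathcal N=(-\mu\Delta v+(v\cdot\nabla)v-z,\,0)$, with $v$ and the test functions restricted to be divergence free. The boundedness assumption holds for $n\le4$, because $H^1\subset L^4$. So Theorem \ref{thm:pde} applies for every viscosity $\mu>0$ and every cost in $\PP$. Neither smallness of the data nor uniqueness of the state is needed.

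\subsection{Unbounded Sobolev POP}

The problem $\inf_Bp$ still makes sense when $p$ is only bounded from below, but then Theorem \ref{thm:rate} can fail completely. Let
\[
\mathcal M(y):=y_1^4y_2^2+y_1^2y_2^4+y_3^6-3y_1^2y_2^2y_3^2
\]
be the Motzkin form, which is non-negative and not SOS \cite{m08}.

\begin{proposition}
Let $m=1$, $\nu=3$ and $p(f):=\int_{T^n}\mathcal M(f(x))\,dx$, so that $p_{V_\rho}=0$ for all $\rho$. If $n\le3$, then $\inf_\rho p_{r,V_\rho}\ge-C/\sqrt r$ for large $r$. If $n\ge4$, then $\lim_{\rho\to\infty}p_{r,V_\rho}=-\infty$ for every $r\ge3$.
\end{proposition}

\begin{proof}
If $n\le3$, then $H^1\subset L^6$ and Theorem \ref{thm:rate} applies. Let $n\ge4$. If $\mathcal M=s_0+s_1(1-|y|^2)$ with $s_0,s_1$ SOS, then $\mathcal M$ is the lowest degree homogeneous part of $s_0+s_1$, and so it is SOS. This is impossible. By \eqref{dual}, the order $r$ bound $\mu_r$ for $\mathcal M$ on the unit ball of $\R^3$ is therefore negative.

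Let $\varphi$ be a scalar trigonometric polynomial of harmonic degree at most $\rho$, with $\|\varphi\|=1$. Restricting certificates to the subspace $\{\varphi y:y\in\R^3\}$ gives $p_{r,V_\rho}\le\mu_r\int\varphi^6$. These integrals are unbounded as $\varphi$ and $\rho$ vary, because $H^1$ does not embed in $L^6$.
\end{proof}

\section{Solution recovery}\label{sec:recover}

A continuous polynomial $p$ on $H$ has {\it quadratic growth} if there are a minimizer $f^*\in B$ and $\gamma>0$ such that
\begin{equation}\label{growth}
p(f)\ge p^*+\gamma\|f-f^*\|^2\qquad\text{for all }f\in B .
\end{equation}
This allows any number of non-global local minima. In finite dimension, exactness at a non-degenerate minimizer is derived in \cite{n14} from the local-global principles of Scheiderer and Marshall \cite{sch05,m08}, which do not bound the degree. We follow the same local-global pattern, with explicit certificates whose order is independent of $V$.

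\begin{proposition}\label{prop:local}
Let $p$ be a continuous polynomial of degree at most $d$ satisfying \eqref{growth}. There are $\delta,c,C>0$ with the following property. Let $\tilde p$ be a continuous polynomial of degree at most $d$ with $\sup_B|\tilde p-p|\le\delta$. Let $\dist(f^*,V)\le\delta$, and let $g$ minimize $\tilde p$ on $B\cap V$. Then
\[
ct-Ct^2\preceq_3\scal{\nabla\tilde p(g)}h+\tfrac12\scal{\nabla^2\tilde p(g)h}h .
\]
\end{proposition}

\begin{proof}
There is a multiplier $\lambda^*\ge0$ with $\nabla p(f^*)=-2\lambda^*f^*$ and $\lambda^*(1-\|f^*\|^2)=0$. It equals $-\frac12\scal{\nabla p(f^*)}{f^*}$. With $L^*:=\frac12\nabla^2p(f^*)+\lambda^*I$, we have
\[
p(f)-p^*=\lambda^*(1-\|f\|^2)+\scal{L^*(f-f^*)}{f-f^*}+O(\|f-f^*\|^3).
\]
If $\lambda^*=0$, then \eqref{growth} gives $\scal{L^*e}e\ge\gamma\|e\|^2$ on an open half-space of directions. By symmetry and continuity this holds for all $e$. If $\lambda^*>0$, moving along the unit sphere gives the same inequality for $e\perp f^*$. In both cases, completing the square yields $\mu\ge0$ such that
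\[
L^*+\mu\lambda^*f^*\otimes f^*\ge\tfrac\gamma2I .
\]

Since $\Pi_Vf^*\in B\cap V$, we have $\gamma\|g-f^*\|^2\le p(g)-p^*\le p(\Pi_Vf^*)-p^*+2\delta\le C\delta$. The multiplier of the problem on $V$ is $\lambda:=-\frac12\scal{\nabla\tilde p(g)}g\ge0$. Let $L:=\frac12\nabla^2\tilde p(g)+\lambda I$. By polarization, the derivatives of $\tilde p-p$ are $O(\delta)$ on $B$. So for small $\delta$ we have $\lambda\le C$ and $L+\mu\lambda\,g\otimes g\ge\frac\gamma4I$. Writing $\tau:=1-\|f\|^2$, we obtain on $V$
\[
\tfrac\gamma4t+\lambda\big(\tau-\mu\scal gh^2\big)\preceq_1\lambda\tau+\scal{Lh}h=\scal{\nabla\tilde p(g)}h+\tfrac12\scal{\nabla^2\tilde p(g)h}h .
\]
If $\lambda=0$ we are done. Otherwise $\|g\|=1$ and $\tau=-2\scal gh-t$. With \eqref{linear}, this gives for every $\eta>0$
\[
\scal gh^2\preceq_2\tfrac12(\tau^2+t^2),\qquad\tau^2\preceq_216t,\qquad\tau\preceq_1\eta+t/\eta .
\]
Hence $\tau^3\preceq_316t\tau\preceq_316(\eta t+t^2/\eta)$. Since $\tau(1-\mu\tau/4)^2\in Q_3(V)$, it follows that
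\[
-\mu^2(\eta t+t^2/\eta)-\tfrac\mu2t^2\preceq_3\tau-\mu\scal gh^2 .
\]
A small fixed $\eta$ gives the claim with $c=\gamma/8$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $p\in\PP$ satisfy \eqref{growth}. There are an order $r^*$ and constants $\delta,C>0$ such that, for every Galerkin space $V$ with $\dist(f^*,V)\le\delta$ and every $r\ge r^*$,
\[
p_{r,V}=p_V .
\]
Moreover, $p$ has a unique minimizer $f_V$ on $B\cap V$, every optimal $\ell$ in \eqref{dual} has first moments $\ell(f)=f_V$, and
\begin{equation}\label{cea}
\gamma\|f_V-f^*\|^2\le p_V-p^*\le C\dist(f^*,V)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $g$ minimize $p$ on $B\cap V$. Since $\scal{\nabla p(f^*)}{\Pi_Vf^*-f^*}=2\lambda^*\dist(f^*,V)^2$, Taylor's formula gives $p(\Pi_Vf^*)-p^*\le C\dist(f^*,V)^2$. So \eqref{cea} holds with $g$ in place of $f_V$.

Use Proposition \ref{prop:local} with $\tilde p=p$, and Proposition \ref{prop:cert}(iii) with a small fixed $\eta$. We get constants $c\in(0,\gamma/2]$, $C_1>0$ and $k\ge3$ such that, for all sufficiently small $\delta$,
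\begin{equation}\label{loc}
ct-C_1t^2\preceq_kp-p_V .
\end{equation}
Fix an integer $j\ge16C_1/c$, and let $\varepsilon:=c/j$.

The polynomial $p-\gamma\|f-f^*\|^2$ belongs to $\PP$ and is at least $p^*$ on $B$. Apply Theorem \ref{thm:rate} to it, and use $\frac12t-\|g-f^*\|^2\preceq_1\|f-f^*\|^2$. This gives
\[
\tfrac\gamma2t-\Big(\gamma\|g-f^*\|^2+p_V-p^*+\frac C{\sqrt r}\Big)\preceq_rp-p_V .
\]
By \eqref{cea}, we can fix $\delta$ and $r\ge k$, independently of $V$, so that
\begin{equation}\label{glob}
ct-\varepsilon\preceq_rp-p_V .
\end{equation}

We glue the two certificates with $\chi:=(1-t/4)^j\in Q_j(V)$. We have
\[
1-\chi=\frac t4\sum_{i=0}^{j-1}(1-t/4)^i\in Q_j(V),\qquad\chi\preceq_j(1-t/4)^i\preceq_j1\quad(0\le i\le j).
\]
Therefore $1-\chi\preceq_{j+1}jt/4$, and $jt\chi/4\preceq_{j+1}1-\chi\preceq_{j+1}1$. Multiply \eqref{loc} by $\chi$, multiply \eqref{glob} by $1-\chi$, and add. With $r^*:=r+j$, we obtain
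\[
\frac c2\,t\ \preceq_{r^*}\ \Big(c-\frac{4C_1}j-\frac{\varepsilon j}4\Big)t\ \preceq_{r^*}\ ct-C_1t^2\chi-\varepsilon(1-\chi)\ \preceq_{r^*}\ p-p_V .
\]
So all relaxations of order at least $r^*$ are exact, and $g$ is the only minimizer on $B\cap V$. An optimal $\ell$ satisfies $\|\ell(f)-g\|^2\le\ell(t)=0$.
\end{proof}

Although the infimum need not even be attained in general, the hypothesis of Theorem \ref{thm:exact} is generic.

\begin{theorem}\label{thm:generic}
Let $d\ge2$. In the space of bounded integral functionals of degree at most $d$, normed by $\sup_B|p|$, those with quadratic growth form an open and dense subset. The same is true in the space of elements of $\PP$ of degree at most $d$.
\end{theorem}

\begin{proof}
We prove openness among all continuous polynomials of degree at most $d$. Let $p$ satisfy \eqref{growth}, and let $\sup_B|\tilde p-p|\le\delta$ with $\delta$ small. Let $V$ contain $f^*$, let $g$ minimize $\tilde p$ on $B\cap V$, and let $f\in B\cap V$. By Proposition \ref{prop:local} and Taylor's formula, $\tilde p(f)-\tilde p(g)\ge ct/2$ when $t\le t_0$, where $t_0>0$ does not depend on $V$ or $\delta$. On the other hand $\gamma\|g-f^*\|^2\le2\delta$, so
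\[
\tilde p(f)-\tilde p(g)\ge\gamma\|f-f^*\|^2-2\delta\ge\tfrac\gamma2t-4\delta .
\]
If $\delta\le\gamma t_0/16$, this is at least $\gamma t/4$ for $t\ge t_0$. Hence $\tilde p(f)-\tilde p(g)\ge c'\|f-g\|^2$ on $B\cap V$, with $c'>0$ independent of $V$. Along the increasing spaces $V_\rho+\R f^*$ the minimum values converge, so the minimizers form a Cauchy sequence. Passing to the limit shows that $\tilde p$ has quadratic growth on $B$.

For density we use Stegall's variational principle \cite{s78}. It implies that if a continuous function $p$ is bounded from below on the closed unit ball of a Hilbert space, then for every $\varepsilon>0$ there is $b$, with $\|b\|\le\varepsilon$, such that $p+\scal b\cdot$ attains its minimum on the ball. Let $f^*$ be such a minimizer. Adding $\varepsilon\|f-f^*\|^2$ and dropping a constant, we see that
\[
p(f)+\scal{b-2\varepsilon f^*}f+\varepsilon\|f\|^2
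\]
has quadratic growth. By openness, we may replace $b-2\varepsilon f^*$ with a nearby trigonometric polynomial. The perturbation is then a bounded integral functional of degree two and norm $O(\varepsilon)$.
\end{proof}

\section{Conclusion}\label{sec:conclu}

The two parameters of the Sobolev moment-SOS hierarchy can be chosen independently. For every bounded polynomial integral functional, the order controls the relaxation error on all Galerkin spaces at once, and the harmonic degree controls the usual discretization error. For a generic functional the relaxation error vanishes at a fixed order. The first moments of a semidefinite program of size polynomial in $\rho$ then approximate the global minimizer as well as its own truncated Fourier series does, up to a constant factor.

Several questions remain open. We do not know whether the exponent $1/2$ in Theorem \ref{thm:rate} is optimal, and we have not tried to make the constants or the order $r^*$ small. At finite $\rho$, the relaxation is a lower bound on $p_{V_\rho}$ and not necessarily on $p^*$, and without quadratic growth we give no rate for $p_{V_\rho}-p^*$. Finally, Theorem \ref{thm:exact} does not cover continuous families of minimizers, such as the extremals of the Sobolev inequality on $\R^n$. It would be interesting to know whether this inequality, with its sharp constant, has an exact certificate of bounded degree.

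\end{document}
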